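# Optimal Rates for Neyman-Pearson Multi-class Classification without Strict Concavity or Strong Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

When some classification errors are more harmful than others, the Neyman-Pearson (NP) paradigm minimizes a weighted error while capping the error rates of selected classes. For the multi-class problem, Tian and Feng (2025) proved that the error rates of a learned classifier approach those of the optimal one at the rate $n^{-\gamma/4}+\epsilon_1^{\gamma/2}$. Here $\gamma$ is a margin exponent and $\epsilon_q$ denotes the $L_q$ error of the estimated class probabilities. Their result assumes strong duality and a strictly concave dual function. In this work, we remove both assumptions and obtain the rate $n^{-(\gamma\wedge1)/2}+\epsilon_q^{q\gamma/(q+\gamma)}$ for every $q\in[1,\infty]$. The bound holds for a stronger loss, the probability of disagreeing with the optimal classifier, and we prove that neither term can be improved. For logistic regression, the rate improves from $n^{-1/4}$ to $n^{-1/2}$. We also determine the optimal joint rate for the constraints and the objective, and give an oracle inequality for arbitrary, possibly inconsistent, probability estimates. The main tool is a Lipschitz stability inequality for cost-sensitive classifiers.

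*Keywords: multi-class classification, Neyman-Pearson paradigm, cost-sensitive learning, complementary slackness, minimax rate.*

## 1 Introduction

### 1.1 Asymmetric classification errors

Consider a hospital that sorts patients into urgent, semi-urgent and routine cases. Missing an urgent case is the most serious mistake, so the hospital may cap that error rate and minimize an average of the other two. Meeting the cap with a nearly optimal average does not settle how the remaining errors are shared between the other two groups. It is therefore natural to ask how quickly *every* error rate of a learned classifier approaches that of the optimal rule.

### 1.2 Neyman-Pearson paradigm

Let $(X,Y)$ take values in $\mathcal X\times[K]$, let $P_k$ be the law of $X$ given $Y=k$, and write $R_k(\phi)=P_k(\phi(X)\ne k)$. The Neyman-Pearson multi-class classification (NPMC) problem is
$$
\min_\phi\ J(\phi)=\sum_{k=1}^K w_kR_k(\phi)\qquad\text{s.t.}\quad R_k(\phi)\le\alpha_k,\quad k\in\mathcal A, \tag{1}
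$$
where $\emptyset\ne\mathcal A\subseteq[K]$, $\alpha_k\in[0,1)$, $w_k\ge0$ and $\sum_kw_k=1$. We assume that each class appears in (1), meaning that $k\in\mathcal A$ or $w_k>0$. Randomized classifiers are allowed as competitors in (1). This changes nothing when $X$ has no atoms (Dvoretzky et al., 1951), and our algorithm always returns a deterministic classifier.

The binary case has a long history. Cannon et al. (2002) and Scott and Nowak (2005) analyzed empirical risk minimization. Tong (2013) and Zhao et al. (2016) studied plug-in rules under a margin condition and an opposing detection condition. Tong et al. (2018) calibrated arbitrary scores by order statistics.

With more classes, (1) can be infeasible. Tian and Feng (2025) linked it to cost-sensitive learning and proved oracle properties for two algorithms, NPMC-CX and NPMC-ER. Zhang et al. (2026) extended this approach to noisy labels. Narasimhan et al. (2024) and Chzhen et al. (2025) treated more general constraints with randomized classifiers under strict feasibility. The guarantees in these last two papers concern the constraints and the objective, rather than the individual error rates.

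### 1.3 Cost-sensitive learning

Let $P$ be the law of $X$, and put $\pi_k=\mathbb P(Y=k)>0$, $\eta_k(x)=\mathbb P(Y=k\mid X=x)$ and $f_k=\eta_k/\pi_k=dP_k/dP$. For costs $c\in\mathbb R_+^K$,
$$
\sum_kc_kR_k(\phi)=\sum_kc_k-\int c_{\phi(x)}f_{\phi(x)}(x)\,P(dx). \tag{2}
$$
Hence $\phi$ minimizes (2) if and only if it selects a maximizer of $c_kf_k(x)$ almost surely. Taking $c=w+\lambda$, with $\lambda_k=0$ outside $\mathcal A$, evaluates the dual function
$$
G(\lambda)=\min_\phi\Big\{J(\phi)+\sum_{k\in\mathcal A}\lambda_k[R_k(\phi)-\alpha_k]\Big\}.
$$

### 1.4 Multi-class NP oracle properties

Following Tian and Feng (2025), an algorithm with output $\hat\phi$ has the *multi-class NP oracle properties* if:

(i) when (1) has a solution $\phi^*$, we have $R_k(\hat\phi)\le\alpha_k+o_{\mathbb P}(1)$ for $k\in\mathcal A$ and $J(\hat\phi)\le J(\phi^*)+o_{\mathbb P}(1)$;

(ii) when (1) is infeasible, this is reported with probability tending to one.

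Their main results (Theorems 2 and 3 of that paper) use an estimate $\hat\eta$ with $\bar\epsilon=\max_k\mathbb E|\hat\eta_k(X)-\eta_k(X)|\to0$, together with three conditions.

- **(SD) Strong duality.** The primal value over deterministic classifiers equals $\sup G$, and both optima are attained if the problem is feasible.
- **(SC) Strict concavity.** $G$ has a unique maximizer $\lambda^*$, where it is twice continuously differentiable with a negative definite Hessian.
- **(MA) Margin.** $P_k(|\varphi_k|\le t)\le Ct^\gamma$ for all $k$ and all small $t\ge0$, where $\varphi_k=c_k^*f_k-\max_{j\ne k}c_j^*f_j$ and $c^*=w+\lambda^*$.

For a feasible problem, they conclude that
$$
\max_k|R_k(\hat\phi)-R_k(\phi^*)|=O_{\mathbb P}\big(n^{-\gamma/4}+\bar\epsilon^{\,\gamma/(2\vee(1+\gamma))}\big), \tag{3}
$$
with an extra Rademacher complexity term for NPMC-CX.

We replace (3) by the optimal rate, assuming only a margin condition. General results on constrained classification do not yield this rate. Through the Lagrangian and the margin condition, a bound $\Delta$ on the constraints and the objective gives $\Delta^{\gamma/(1+\gamma)}$ for the individual error rates. Even for $\Delta=n^{-1/2}$, this is only $n^{-1/4}$ when $\gamma=1$. We show that this loss is unavoidable for general confusion matrix constraints, but can be avoided for (1).

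Our main tool adapts an idea from optimal transport. Bansil and Kitagawa (2022) proved that Laguerre cells depend Lipschitz-continuously on their masses, by showing that the exchange of mass between cells is acyclic and then examining cuts. Our setting differs in that each class has its own measure, so mass is not conserved, and the cells are built from incorrect scores.

### 1.5 Organization

Section 2 describes the algorithm. Section 3 states the upper and lower bounds and revisits NPMC-CX and NPMC-ER. Section 4 works out three examples, and Section 5 concludes. All proofs are in the supplementary materials that follow the references.

### 1.6 Notations

We write $[K]=\{1,\dots,K\}$ and $\pi_{\min}=\min_k\pi_k$, and $\mathcal U$ denotes the probability simplex on $\mathcal A$. The estimation error is measured by
$$
e_0(x)=\max_k|\hat\eta_k(x)-\eta_k(x)|,\qquad \epsilon_q=\|e_0\|_{L_q(P)}.
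$$
Thus $\epsilon_q$ is random, and $\mathbb E\epsilon_1\le K\bar\epsilon$. We take $\hat\eta_k\in(0,1]$, which can be arranged by an arbitrarily small perturbation. Ties in an $\arg\max$ go to the smallest index. The constants $C$ (large) and $\kappa$ (small) may change from line to line, and never depend on $n$ or $\hat\eta$.

## 2 Methodology

### 2.1 A new algorithm: NPMC-CR

Maximizing an estimate of $G$ locates $\lambda^*$ only as accurately as the curvature of $G$ permits. Our target, however, is the classifier. Among cost-sensitive rules, it is characterized by feasibility and complementary slackness, and both conditions can be checked on data.

We give the objective its own multiplier, as in the Fritz John conditions. Let
$$
\mathcal N=\{\nu=(\theta,\lambda)\ne0:\ \theta\in\{0,1\},\ \lambda\in\mathbb R_+^K,\ \lambda_k=0\text{ for }k\notin\mathcal A\},\qquad c(\nu)=\theta w+\lambda .
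$$
The value $\theta=0$ covers problems on the boundary of feasibility. Given a positive score $g=(g_1,\dots,g_K)$, define
$$
\psi_\nu(x)=\arg\max_k c_k(\nu)g_k(x).
$$
The *complementarity residual* of $\nu$ is
$$
r(\nu)=\max_{k\in\mathcal A}r_k(\nu),\qquad 
r_k(\nu)=\begin{cases}|R_k(\psi_\nu)-\alpha_k|,&\lambda_k>0,\\ [R_k(\psi_\nu)-\alpha_k]_+,&\lambda_k=0.\end{cases}
$$
Chzhen et al. (2025) used a related stationarity measure, for a smoothed dual, to control the constraints and the objective.

> **Algorithm 1: NPMC-CR (Complementarity Residual)**
>
> **Input:** $2n$ i.i.d. observations, a tolerance $\delta\in[0,1]$, and a weight $\omega\ge0$ (by default $\omega=0$).
>
> 1. Split the data into halves $\mathcal D_1$ and $\mathcal D_2$. On $\mathcal D_2$, fit $\hat\eta$ by any method and compute the class proportions $\hat\pi$. Set $g_k=\hat\eta_k/\hat\pi_k$.
> 2. Let $\hat R_k$ be the empirical class-$k$ error on $\mathcal D_1$. Define $\hat J$ and $\hat r$ by replacing $R_k$ with $\hat R_k$.
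> 3. Choose $\hat\nu\in\arg\min_{\nu\in\mathcal N}\{\hat r(\nu)+\omega\hat J(\psi_\nu)\}$ and set $\hat\phi=\psi_{\hat\nu}$.
> 4. Compute $\hat s=\min_{u\in\mathcal U}\max_{\nu\in\mathcal N}\sum_{k\in\mathcal A}u_k[\alpha_k-\hat R_k(\psi_\nu)]$.
>
> **Output:** $\hat\phi$, with a report of infeasibility if $\hat s<-\delta$.

If a class is absent from either half, the output is arbitrary. For each $\theta$, the criterion in Step 3 is constant on the faces of an arrangement of $O(K^2n)$ hyperplanes. For fixed $K$, Step 3 is therefore a search over $O(n^{|\mathcal A|})$ candidates, and Step 4 is a linear program.

### 2.2 The earlier algorithms: NPMC-CX and NPMC-ER

Both algorithms of Tian and Feng (2025) return $\psi_{(1,\hat\lambda)}$, where $\hat\lambda$ maximizes an estimate of $G$. NPMC-CX fits $g$ on all of its $n$ observations and maximizes
$$
\hat G^{\rm CX}(\lambda)=1+\sum_{k\in\mathcal A}\lambda_k(1-\alpha_k)-\frac1n\sum_{i=1}^n\max_k(w_k+\lambda_k)g_k(X_i).
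$$
NPMC-ER splits the data as above and maximizes
$$
\hat G^{\rm ER}(\lambda)=\hat J(\psi_{(1,\lambda)})+\sum_{k\in\mathcal A}\lambda_k[\hat R_k(\psi_{(1,\lambda)})-\alpha_k]
$$
over a bounded range. Each reports infeasibility if the supremum exceeds $1+\delta$.

## 3 Theory

Section 3.1 describes the solutions of (1) and states the stability inequality. Section 3.2 contains the main theorem, and Section 3.3 shows that it is optimal. Sections 3.4 and 3.5 return to the earlier algorithms.

### 3.1 Feasibility, duality and stability

Define the *slack* of problem (1) by
$$
s=\min_{u\in\mathcal U}\max_\phi\sum_{k\in\mathcal A}u_k[\alpha_k-R_k(\phi)].
$$
The next lemma is a form of the generalized Neyman-Pearson lemma (cf. Dantzig and Wald, 1951).

**Lemma 1.** *Problem (1) is feasible if and only if $s\ge0$. In that case it has a solution, and there is $\nu^*=(\theta^*,\lambda^*)\in\mathcal N$ with $\theta^*=\mathbb 1(s>0)$ such that, for every solution $\phi^*$,*
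$$
\phi^*\text{ minimizes }\sum_kc_k(\nu^*)R_k(\phi),\qquad R_k(\phi^*)=\alpha_k\text{ whenever }\lambda_k^*>0. \tag{4}
$$

We call any $\nu^*\in\mathcal N$ satisfying (4) a *multiplier*. Given one, write
$$
c^*=c(\nu^*),\qquad \ell=\|c^*\|_1,\qquad m(x)=\max_kc_k^*f_k(x),\qquad Q(dx)=m(x)P(dx).
$$
For every $k$,
$$
c_k^*P_k\le Q\le\sum_jc_j^*P_j\le(\ell/\pi_{\min})P. \tag{5}
$$
Given a solution $\phi^*$, let $\mathcal N^*$ consist of the $\nu\in\mathcal N$ for which $\lambda_k>0$ implies $R_k(\phi^*)=\alpha_k$. It contains $\nu^*$.

**Theorem 1 (Stability).** *Let $\phi^*$ be a deterministic solution, $\nu^*$ a multiplier, and $g$ any positive score. For all $\nu\in\mathcal N$ and $\nu^\circ\in\mathcal N^*$,*
$$
Q(\psi_\nu\ne\phi^*)\le K\,Q(\psi_{\nu^\circ}\ne\phi^*)+(K-1)\big\{2\ell\,r(\nu)+\theta^*[J(\psi_\nu)-J(\phi^*)]_+\big\}.
$$

The bound is linear in the residual and needs no regularity of the distribution. It does not say that $\nu$ is close to $\nu^*$, which can be false without curvature.

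### 3.2 Analysis on NPMC-CR

Let $\Gamma(x)$ be the difference between the largest and second largest of $c_1^*f_1(x),\dots,c_K^*f_K(x)$.

**Assumption 1 (Margin condition).** For some multiplier with $\theta^*=\mathbb 1(s>0)$ and some $\gamma,C_0>0$, we have $P(\Gamma=0)=0$ and $Q(\Gamma\le t)\le C_0t^\gamma$ for all $t>0$.

Under Assumption 1, the solution is unique up to null sets and equals $\phi^*=\arg\max_kc_k^*f_k$. Let $\mathcal K=\{k:c_k^*>0\}$. A class outside $\mathcal K$ is almost never predicted, so it has $R_k(\phi^*)=1$ and cannot belong to $\mathcal A$. Consequently $\mathcal K=[K]$ if $s>0$, and $\mathcal K=\mathcal A$ if $s=0$. Our loss is
$$
d(\phi)=\max_{k\in\mathcal K}P_k(\phi\ne\phi^*).
$$
It bounds $|R_k(\phi)-R_k(\phi^*)|$ for $k\in\mathcal K$. It also bounds $R_k(\phi)-R_k(\phi^*)$ for every $k$, and hence the constraint violations and the excess objective.

**Proposition 1.** *If (1) is feasible and (SD), (SC) and (MA) hold, then $s>0$, Assumption 1 holds with the same $\gamma$, and $\gamma\le1$. If (SD) holds and no deterministic classifier is feasible, then $s<0$.*

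In particular, the rate in (3) is always $n^{-\gamma/4}+\bar\epsilon^{\,\gamma/2}$. For $q\in[1,\infty]$, set
$$
a=\frac{q\gamma}{q+\gamma},\qquad b=\frac{q(1+\gamma)}{q+\gamma},
$$
so that $a=\gamma$ and $b=1+\gamma$ when $q=\infty$.

**Theorem 2 (Multi-class NP oracle properties of NPMC-CR).** *Run Algorithm 1 with $\omega=0$. Let $q\in[1,\infty]$ and $\tau\in(0,1]$.*

*(i) If (1) is feasible and Assumption 1 holds, then*
$$
\mathbb P\big(d(\hat\phi)>\tau\big)\le C\exp\{-\kappa n\tau^{2/(\gamma\wedge1)}\}+\mathbb P\big(\epsilon_q>\kappa\tau^{1/a}\big).
$$

*(ii) Suppose in addition that $s>0$ and that, given $\mathcal D_2$, the ratios $\hat\eta_j(X)/\hat\eta_k(X)$, $j\ne k$, have no atoms. Then*
$$
\begin{aligned}
\mathbb P\Big(\max_{k\in\mathcal A}[R_k(\hat\phi)-\alpha_k]>\tau\Big)&\le C\exp\{-\kappa n\tau^2\}+\mathbb P(\epsilon_1>\kappa),\\
\mathbb P\big(J(\hat\phi)-J(\phi^*)>\tau\big)&\le C\exp\{-\kappa n\tau^2\}+\mathbb P\big(\epsilon_q>\kappa\tau^{1/b}\big).
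\end{aligned}
$$
*If Assumption 1 is dropped, these two bounds still hold with $q=b=1$.*

*(iii) For every distribution,*
$$
\begin{aligned}
\mathbb P(\text{infeasibility is not reported})&\le C\exp\{-\kappa n(s+\delta)^2\}&&\text{if }s+\delta<0,\\
\mathbb P(\text{infeasibility is reported})&\le C\exp\{-\kappa n(s+\delta)^2\}+\mathbb P\big(\epsilon_1>\kappa(s+\delta)\big)&&\text{if }s+\delta>0.
\end{aligned}
$$

*In (i) and (ii), the constants depend only on $K,\pi_{\min},\gamma,C_0,q,\ell,\min_{k\in\mathcal K}c_k^*$, and on $s$ when $s>0$. In (iii), they depend only on $K$ and $\pi_{\min}$.*

**Remark 1.** Part (i) gives
$$
d(\hat\phi)=O_{\mathbb P}\big(n^{-(\gamma\wedge1)/2}+\epsilon_q^{\,q\gamma/(q+\gamma)}\big),
$$
and the algorithm uses neither $\gamma$ nor $q$. Suppose $\hat\eta$ is consistent. Then $\delta=0$ gives the correct feasibility report with probability tending to one whenever $s\ne0$, which by Proposition 1 includes the settings of Tian and Feng (2025). To cover $s=0$ as well, take $\delta\to0$ with $n^{-1/2}+\epsilon_1=o_{\mathbb P}(\delta)$.

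With a small positive weight $\omega$, we can also dispense with the margin condition and with any condition on $\hat\eta$.

**Theorem 3 (Oracle inequality for arbitrary scores).** *Suppose (1) has a deterministic solution $\phi^*$ and a multiplier with $\theta^*=1$. Run Algorithm 1 with $0<\omega\le1/(2\ell)$. For any estimator $\hat\eta$ and any $\tau\in(0,1]$, with probability at least $1-C\exp\{-\kappa n\tau^2\}$,*
$$
\max_kc_k^*P_k(\hat\phi\ne\phi^*)\le\frac{5K}{\omega}\Big\{\inf_{\nu\in\mathcal N^*}\max_kP_k(\psi_\nu\ne\phi^*)+2\tau\Big\}.
$$
*The constants depend only on $K$ and $\pi_{\min}$.*

The hypothesis of Theorem 3 is (SD) alone. Up to a constant factor and an $n^{-1/2}$ term, the algorithm does as well as if the optimal costs had been known.

### 3.3 Lower bounds

Both (3) and Theorem 2 treat $\hat\eta$ as a black box. We therefore work in the structure-agnostic framework of Balakrishnan et al. (2023). A *procedure* receives a pilot estimate $\hat\eta$ and $n$ i.i.d. observations, and returns a possibly randomized classifier $\hat\phi$.

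Take $K=3$, $\mathcal A=\{1\}$, $\alpha_1=1/8$ and $w=(0,\frac12,\frac12)$, so that $s=1/8$. Let $\mathcal P_\gamma$ contain the distributions for which $X$ has a density on $\mathbb R$, $\pi_{\min}\ge1/4$, and Assumption 1 holds with $\lambda_1^*\in[1/4,1]$ and a fixed, sufficiently large $C_0=C_0(\gamma)$. The constants in Theorem 2 are uniform over $\mathcal P_\gamma$.

**Theorem 4 (Optimality).** *Fix $\gamma>0$ and $q\in[1,\infty]$. There is $\kappa>0$ with the following property. For every $n\ge1$, every $\epsilon\in(0,1]$ and every procedure, each of the events*

*(i)* $\ \max_k|R_k(\hat\phi)-R_k(\phi^*)|\ge\kappa\,(n^{-(\gamma\wedge1)/2}+\epsilon^a)$,

*(ii)* $\ [R_1(\hat\phi)-\alpha_1]\vee[J(\hat\phi)-J(\phi^*)]\ge\kappa\,(n^{-1/2}+\epsilon^b)$

*has probability at least $1/8$ under some distribution in $\mathcal P_\gamma$ and some pilot with $\epsilon_q\le\epsilon$. For (ii), the pilot can be taken to satisfy the no-atom condition of Theorem 2(ii). When $\gamma\le1$, the distribution for (i) can be taken to satisfy (SD), (SC) and (MA).*

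Thus the assumptions that we removed would not improve the rate for the individual errors. In contrast, it is essential that the constraints in (1) are on per-class errors.

**Proposition 2.** *Consider minimizing $R_1+R_2+R_3$ subject to $P_1(\phi=2)\le1/8$. The Lagrangian rule selects the largest of $f_1$, $f_2-\lambda f_1$ and $f_3$. For every $\gamma>0$ and $n$, there are two distributions with the same $\eta$ and uniform priors such that:*

*(i) each has a Lagrange multiplier in $[1/2,3/2]$ at which the gap between the two largest scores satisfies $P(\text{gap}\le t)\le C_0(\gamma)t^\gamma$ for all $t>0$;*

*(ii) under one of them, any given procedure has $|R_3(\hat\phi)-R_3(\phi^*)|\ge\kappa n^{-\gamma/(2+2\gamma)}$ with probability at least $1/4$.*

### 3.4 Analysis on NPMC-CX and NPMC-ER

Theorem 1 also applies to the unmodified NPMC-CX. Let $\tilde\epsilon=n^{-1}\sum_ie_0(X_i)$, and let $N_{\rm tie}$ count the observations at which $\max_k(w_k+\hat\lambda_k)g_k(X_i)$ is tied.

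**Theorem 5 (Rate of NPMC-CX).** *Suppose $s>0$, Assumption 1 holds, and $\epsilon_q+\tilde\epsilon=o_{\mathbb P}(1)$. Suppose the sets $\{\hat\eta_j>t\hat\eta_k\}$, $t>0$, always belong to a fixed VC class. Then NPMC-CX reports feasibility with probability tending to one, and*
$$
d(\hat\phi)=O_{\mathbb P}\big(n^{-(\gamma\wedge1)/2}+\epsilon_q^a+\tilde\epsilon+N_{\rm tie}/n\big).
$$

NPMC-ER cannot reach the optimal rate, because it exhibits the cube-root behavior of Kim and Pollard (1990). See Huang (2026) for cube-root asymptotics in binary NP classification with linear rules.

**Proposition 3.** *Let $K=2$, let $X$ be uniform on $(0,1)$, and let $\eta_1(x)=x$ and $\hat\eta=\eta$. Consider minimizing $R_2$ subject to $R_1\le1/4$. Then (SD), (SC) and (MA) hold with $\gamma=1$ and $\lambda^*=1$. For any fixed search range $[0,M]$ with $M>1$ and any $\varepsilon_n\to0$, NPMC-ER satisfies*
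$$
\mathbb P\big(|R_1(\hat\phi)-R_1(\phi^*)|\le\varepsilon_nn^{-1/3}\big)\to0 .
$$

### 3.5 Comparison from a theoretical perspective

The table lists the bounds for a consistent $\hat\eta$.

| Quantity | Tian and Feng (2025) | NPMC-CR |
|---|---|---|
| Individual error rates | $n^{-\gamma/4}+\bar\epsilon^{\,\gamma/2}$ | $n^{-(\gamma\wedge1)/2}+\epsilon_q^{a}$ |
| Constraint violation† | $n^{-\gamma/4}+\bar\epsilon^{\,\gamma/2}$ | $n^{-1/2}$ |
| Excess objective† | $n^{-\gamma/4}+\bar\epsilon^{\,\gamma/2}$ | $n^{-1/2}+\epsilon_q^{b}$ |
| Probability of missing infeasibility | $\exp\{-\kappa n\}+\bar\epsilon$ | $\exp\{-\kappa n\}$ |

† Under the conditions of Theorem 2(ii). Otherwise, our bound in the first row applies.

In the first row, the exponent of $n$ doubles. For $q=1$, the exponent of the estimation error rises from $\gamma/2$ to $\gamma/(1+\gamma)$, which is a strict gain when $\gamma<1$. For $q=\infty$, it doubles as well. The range $\gamma>1$ and the case $s=0$ are not covered by (3).

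## 4 Examples

### 4.1 Logistic regression

Consider a correctly specified multinomial logistic model with distinct slope vectors. Let $X\in\mathbb R^p$ be bounded with a bounded density, and let $s>0$. The event $\{\Gamma\le t\}$ is contained in finitely many slabs of width $O(t)$, so $\gamma=1$. Maximum likelihood gives $\epsilon_\infty=O_{\mathbb P}(n^{-1/2})$. Theorem 2 then yields $d(\hat\phi)=O_{\mathbb P}(n^{-1/2})$, whereas (3) gives $n^{-1/4}$.

NPMC-CX also attains $n^{-1/2}$ here. The sets in Theorem 5 are half-spaces, and almost surely no hyperplane contains more than $p$ observations. Hence $N_{\rm tie}\le p\binom K2$ whenever the fitted slopes are distinct.

### 4.2 Smooth class probabilities

Let $\gamma=1$, and let $\eta$ be $\beta$-Hölder on a cube in $\mathbb R^p$, with a design density bounded above and below. Local polynomials attain $\epsilon_\infty=O_{\mathbb P}((\log n/n)^{\beta/(2\beta+p)})$ (Stone, 1982). By Theorem 2, $d(\hat\phi)$ has the same order. The exponent supplied by (3) is half as large.

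### 4.3 A Gaussian problem without strong duality

Let $X\mid Y=k\sim N(\mu_k,I_p)$ for $k=1,2,3$, with $\mathcal A=\{1,2\}$ and $w=(0,0,1)$. Suppose
$$
\|\mu_1-\mu_2\|_2=\Phi^{-1}(1-\alpha_1)+\Phi^{-1}(1-\alpha_2)>0 .
$$
Tian and Feng (2025, Lemma 3) show that (SD) fails here. By the Neyman-Pearson lemma, the only feasible classifier is a likelihood ratio test between classes 1 and 2. Thus $s=0$ and $c^*=(u_1,u_2,0)$ with $u_1,u_2>0$.

With linear discriminant analysis, $\psi_{\nu^*}$ is a half-space rule with root-$n$ consistent coefficients, so $d(\psi_{\nu^*})=O_{\mathbb P}(n^{-1/2})$. By Lemma 2 below, $r(\hat\nu)\le d(\psi_{\nu^*})+O_{\mathbb P}(n^{-1/2})$. Theorem 1 now gives $d(\hat\phi)=O_{\mathbb P}(n^{-1/2})$.

## 5 Discussions

### 5.1 Summary

We determined the optimal rate at which the solution of the NPMC problem can be learned from a black-box probability estimate. A margin condition suffices, even on the boundary of feasibility. NPMC-CR attains this rate with any estimator. NPMC-CX attains the root-$n$ rate in logistic regression, while NPMC-ER can miss it even when the class probabilities are known.

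### 5.2 Future research directions

(i) We have treated $K$ as fixed. The optimal dependence on $K$, and an efficient implementation of Step 3 for large $K$, are not addressed here.

(ii) Proposition 2 rules out our rate for general confusion matrix constraints. It would be useful to characterize the constraint systems that admit an analogue of Theorem 1.

(iii) Our results are theoretical, and the finite-sample behavior of NPMC-CR remains to be studied numerically.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bansil, M. and Kitagawa, J. (2022). Quantitative stability in the geometry of semi-discrete optimal transport. *Int. Math. Res. Not.* arXiv:2002.02022.

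Cannon, A., Howse, J., Hush, D., and Scovel, C. (2002). Learning with the Neyman-Pearson and min-max criteria. Technical report, Los Alamos National Laboratory.

Chzhen, E., Hebiri, M., and Taturyan, G. (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.

Dantzig, G. B. and Wald, A. (1951). On the fundamental lemma of Neyman and Pearson. *Ann. Math. Statist.*, 22:87–93.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.*, 1:59–74.

Huang, Y. (2026). Tightening control in Neyman-Pearson linear classification. arXiv:2607.03590.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 11:649–660.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18:191–219.

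Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P., and Agarwal, S. (2024). Consistent multiclass algorithms for complex metrics and constraints. *J. Mach. Learn. Res.*, 25. arXiv:2210.09695.

Scott, C. and Nowak, R. (2005). A Neyman-Pearson approach to statistical learning. *IEEE Trans. Inform. Theory*, 51:3806–3819.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053.

Tian, Y. and Feng, Y. (2025). Neyman-Pearson multi-class classification via cost-sensitive learning. *J. Amer. Statist. Assoc.*, 120:1164–1177. arXiv:2111.04597.

Tong, X. (2013). A plug-in approach to Neyman-Pearson classification. *J. Mach. Learn. Res.*, 14:3011–3040.

Tong, X., Feng, Y., and Li, J. J. (2018). Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4:eaao1659.

Zhang, Q., Tian, Q., and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

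Zhao, A., Feng, Y., Wang, L., and Tong, X. (2016). Neyman-Pearson classification under high-dimensional settings. *J. Mach. Learn. Res.*, 17:1–39.

---

# Supplementary Materials

## S.1 Technical Lemmas

Define
$$
\zeta=\max_k|\hat\pi_k-\pi_k|,\qquad \xi=\zeta\vee\max_k\sup_{\nu\in\mathcal N}|\hat R_k(\psi_\nu)-R_k(\psi_\nu)|,
$$
with $\xi=\infty$ if a class is absent from either half. Both $|\hat r(\nu)-r(\nu)|$ and $|\hat J(\psi_\nu)-J(\psi_\nu)|$ are at most $\xi$ for all $\nu$.

Let $e(x)=\max_k|g_k(x)-f_k(x)|$ and $\bar e=\int e\,dP$. When $\zeta\le\pi_{\min}/2$,
$$
e(x)\le2\pi_{\min}^{-2}\,[e_0(x)+\zeta]. \tag{S.1}
$$
If $\psi_\nu(x)=k\ne j$ and $c=c(\nu)$, then $c_jg_j(x)\le c_kg_k(x)$, and so
$$
c_jf_j(x)-c_kf_k(x)\le\|c\|_1e(x). \tag{S.2}
$$
Integrating and using (2) gives, for every classifier $\phi$,
$$
\sum_kc_k[R_k(\psi_\nu)-R_k(\phi)]\le\|c\|_1\int_{\{\psi_\nu\ne\phi\}}e\,dP\le\|c\|_1\bar e. \tag{S.3}
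$$
For randomized $\phi$, the middle integral is weighted by the probability of disagreement at $x$.

**Lemma 2.** *For $t\in(0,1]$, $\mathbb P(\xi\ge t)\le C\exp\{-\kappa nt^2\}$, with constants depending only on $K$ and $\pi_{\min}$.*

**Lemma 3.** *Let $s>0$, $\nu=(\theta,\lambda)\in\mathcal N$ and $\rho\ge0$. Suppose $\rho+\bar e\le s/2$, and $R_k(\psi_\nu)\ge\alpha_k-\rho$ whenever $\lambda_k>0$. Then $\theta=1$, $1+\|\lambda\|_1\le4/s$, and every solution $\phi^*$ satisfies*
$$
J(\psi_\nu)-J(\phi^*)\le\frac4s\Big\{\rho+\int_{\{\psi_\nu\ne\phi^*\}}e\,dP\Big\}.
$$

**Lemma 4.** *Under Assumption 1, there is $\kappa_0>0$ such that, whenever $\zeta\vee\epsilon_q\le\kappa_0$,*
$$
r(\nu^*)\le C(\zeta^\gamma+\epsilon_q^a),\qquad d(\psi_\nu)\le C\{r(\nu)+\zeta^{\gamma\wedge1}+\epsilon_q^a\}\quad\text{for all }\nu\in\mathcal N .
$$

Lemmas 3 and 4 are deterministic and do not require sample splitting.

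## S.2 Proofs

The proof of Theorem 1 uses only (2), (4) and (5), so we invoke that theorem freely in the proofs of the lemmas.

### S.2.1 Proofs of lemmas

**Proof of Lemma 1.** The vectors $(R_k(\phi))_{k\le K}$ of randomized classifiers form a convex set, which is compact by the Banach-Alaoglu theorem. The minimax theorem gives $s=\max_\phi\min_{k\in\mathcal A}[\alpha_k-R_k(\phi)]$. This proves the feasibility criterion, and compactness gives a solution.

If $s>0$, this finite-dimensional convex program satisfies Slater's condition, which yields (4) with $\theta^*=1$. If $s=0$, let $u$ attain the minimum in the definition of $s$. Then $\sum_ku_k[R_k(\phi)-\alpha_k]\ge0$ for every $\phi$. For a feasible $\phi^*$, all terms of this sum are nonpositive, so they all vanish. Hence (4) holds with $\nu^*=(0,u)$. ∎

**Proof of Lemma 2.** We use the following inequality of Kiefer (1961). For the empirical distribution function $F_N$ of $N$ i.i.d. vectors with any distribution function $F$,
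$$
\mathbb P(\|F_N-F\|_\infty\ge t)\le C\exp\{-Nt^2\},
$$
where $C$ depends only on the dimension.

Condition on $\mathcal D_2$ and on the labels in $\mathcal D_1$. If $c_k(\nu)=0$, the set $\{\psi_\nu=k\}$ is empty. Otherwise it equals
$$
\{g_j/g_k<c_k/c_j\text{ for }j<k,\quad g_j/g_k\le c_k/c_j\text{ for }j>k\},
$$
with $c_k/0=\infty$. In terms of the vector $(g_j/g_k)_{j\ne k}$, this is an increasing limit of closed lower orthants. Kiefer's inequality therefore bounds $\sup_\nu|\hat R_k(\psi_\nu)-R_k(\psi_\nu)|$, with $N$ the size of class $k$ in $\mathcal D_1$.

By Hoeffding's inequality, every class has at least $n\pi_{\min}/2$ observations in each half, except with probability $C\exp\{-\kappa n\}$. The same inequality bounds $\zeta$. ∎

**Proof of Lemma 3.** Write $\Lambda=\|\lambda\|_1$ and note that $s\le1$. If $\Lambda=0$, the first two claims are immediate. Otherwise, the definition of $s$ provides $\phi$ with $\sum_k\lambda_k[R_k(\phi)-\alpha_k]\le-\Lambda s$. By (S.3),
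$$
-\Lambda\rho\le\theta J(\psi_\nu)+\sum_k\lambda_k[R_k(\psi_\nu)-\alpha_k]\le\theta-\Lambda s+(\theta+\Lambda)\bar e .
$$
Thus $\Lambda s/2\le\theta(1+s/2)$. This forces $\theta=1$ and $1+\Lambda\le2+2/s\le4/s$.

For the last claim, apply (S.3) to $\phi^*$ and use $R_k(\psi_\nu)-R_k(\phi^*)\ge-\rho$ whenever $\lambda_k>0$. ∎

**Proof of Lemma 4.** *Step 1: the rule with known costs.* This is the usual margin argument (cf. Audibert and Tsybakov, 2007). By (S.2), $\psi_{\nu^*}(x)\ne\phi^*(x)$ implies $\Gamma(x)\le\ell e(x)$. For $q<\infty$ and $t>0$, (S.1), (5) and Markov's inequality give
$$
Q(\psi_{\nu^*}\ne\phi^*)\le Q\big(\Gamma\le C(t+\zeta)\big)+Q(e_0>t)\le C\{(t+\zeta)^\gamma+(\epsilon_q/t)^q\}.
$$
Take $t=\epsilon_q^{q/(q+\gamma)}$. If $q=\infty$ or $\epsilon_q=0$, take $t=\epsilon_q$ instead, so that $Q(e_0>t)=0$. In all cases,
$$
Q(\psi_{\nu^*}\ne\phi^*)\le C(\zeta^\gamma+\epsilon_q^a).
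$$
By (4) and $\mathcal A\subseteq\mathcal K$, we have $r(\nu^*)\le d(\psi_{\nu^*})$. The first claim now follows from (5).

*Step 2: the case $s=0$.* Here $\theta^*=0$. The second claim follows from Theorem 1 with $\nu^\circ=\nu^*$, Step 1 and (5).

*Step 3: the case $s>0$.* Write $d=d(\psi_\nu)$. We may assume $d>0$. Since $d\le1$, we may also assume $r(\nu)\le s/4$. For small $\kappa_0$, (S.1) gives $\bar e\le s/4$, so Lemma 3 applies with $\rho=r(\nu)$. As $\mathcal K=[K]$, we have $P(\psi_\nu\ne\phi^*)\le d$. Hölder's inequality and (S.1) then yield
$$
J(\psi_\nu)-J(\phi^*)\le C\{r(\nu)+\zeta+\epsilon_qd^{1-1/q}\}. \tag{S.4}
$$
Substituting into Theorem 1,
$$
d\le C_1\{r(\nu)+\zeta^{\gamma\wedge1}+\epsilon_q^a\}+C_1\epsilon_qd^{1-1/q}.
$$
If the last term is at most $d/2$, we are done. Otherwise $d^{1/q}<2C_1\epsilon_q$. For $q<\infty$, this gives $d\le C\epsilon_q^q\le C\epsilon_q^a$. For $q=\infty$, it is impossible once $\kappa_0\le1/(2C_1)$. ∎

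### S.2.2 Proofs of theorems

**Proof of Theorem 1.** Write $\nu=(\theta,\lambda)$ and $\nu^\circ=(\theta^\circ,\lambda^\circ)$. Denote their costs by $c$ and $c^\circ$, and their classifiers by $\psi$ and $\psi^\circ$. Put $r=r(\nu)$ and $\Delta_k=R_k(\psi)-R_k(\phi^*)$. Let $t_k=c_k/c_k^\circ$ if $c_k^\circ>0$, and $t_k=\infty$ otherwise.

*Step 1: labels move in one direction.* We claim that
$$
\psi^\circ(x)=j\ne k=\psi(x)\quad\Longrightarrow\quad t_j<t_k .
$$
Since $g>0$, we have $c_j^\circ>0$ and $c_k>0$. The claim is clear if $c_k^\circ=0$. Otherwise, the definitions of $\psi$ and $\psi^\circ$ give
$$
t_kc_k^\circ g_k(x)\ge t_jc_j^\circ g_j(x)\ge t_jc_k^\circ g_k(x),
$$
so $t_k\ge t_j$. If $t_k=t_j$, this common value is positive and both inequalities are equalities. Then $j$ and $k$ are tied under both rules, and the tie-breaking convention gives both $j<k$ and $k<j$. This proves the claim.

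*Step 2: the mass crossing a cut.* Call $L=\{k:t_k\le t\}$, with $t<\infty$, a *cut* if $\emptyset\ne L\ne[K]$. There are at most $K-1$ cuts. By Step 1,
$$
\{\psi\in L\}\subseteq\{\psi^\circ\in L\},\qquad \{\psi\ne\psi^\circ\}\subseteq\bigcup_L\{\psi^\circ\in L,\ \psi\notin L\}.
$$
By (2) and (4), $m=c_{\phi^*}^*f_{\phi^*}$ almost surely. Together with (5), this gives
$$
Q(\phi^*\in L)=\sum_{k\in L}c_k^*[1-R_k(\phi^*)],\qquad Q(\psi\in L)\ge\sum_{k\in L}c_k^*[1-R_k(\psi)].
$$
Therefore
$$
Q(\psi^\circ\in L,\ \psi\notin L)=Q(\psi^\circ\in L)-Q(\psi\in L)\le Q(\psi^\circ\ne\phi^*)+\sum_{k\in L}c_k^*\Delta_k. \tag{S.5}
$$

*Step 3: the residual controls one side of each cut.* Suppose first that $\lambda_k^\circ>0$ for all $k\in L$. Since $\nu^\circ\in\mathcal N^*$, we have $\Delta_k=R_k(\psi)-\alpha_k\le r$ on $L$. The sum in (S.5) is then at most $\ell r$.

Suppose instead that $\lambda_j^\circ=0$ for some $j\in L$. Since $t_j<\infty$, we have $c_j^\circ=\theta^\circ w_j>0$. Hence $\theta^\circ=1$ and $t_j=\theta+\lambda_j/w_j\ge\theta$, so every $k\notin L$ has $t_k>\theta$. We claim that $\Delta_k\ge-r$ for each such $k$.

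- If $\lambda_k>0$, then $R_k(\psi)\ge\alpha_k-r\ge R_k(\phi^*)-r$.
- If $\lambda_k=0$, then $c_k=\theta w_k\le\theta c_k^\circ$. This is compatible with $t_k>\theta$ only if $c_k^\circ=c_k=0$. Then $R_k(\psi)=1$, so $\Delta_k\ge0$.

On the other hand, (4) gives
$$
\sum_{k=1}^Kc_k^*\Delta_k=\theta^*[J(\psi)-J(\phi^*)]+\sum_{k\in\mathcal A}\lambda_k^*[R_k(\psi)-\alpha_k]\le\theta^*[J(\psi)-J(\phi^*)]+\ell r. \tag{S.6}
$$
We subtract the terms with $k\notin L$. In both cases, we conclude that
$$
\sum_{k\in L}c_k^*\Delta_k\le2\ell r+\theta^*[J(\psi)-J(\phi^*)]_+ .
$$
Summing (S.5) over the cuts and adding $Q(\psi^\circ\ne\phi^*)$ completes the proof. ∎

**Proof of Theorem 2.** (i) The definition of $\hat\nu$ gives $r(\hat\nu)\le r(\nu^*)+2\xi$. By Lemma 4, whenever $\xi\vee\epsilon_q\le\kappa_0$,
$$
d(\hat\phi)\le C(\xi^{\gamma\wedge1}+\epsilon_q^a). \tag{S.7}
$$
For small $\kappa$, this shows that $d(\hat\phi)\le\tau$ on the event $\{\xi\le\kappa\tau^{1/(\gamma\wedge1)},\ \epsilon_q\le\kappa\tau^{1/a}\}$. Now apply Lemma 2.

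(ii) Work on the event $\xi\vee\epsilon_1\le\kappa_0$, with $\kappa_0$ small enough that $2\xi+\bar e\le s/2$. For every $\lambda$, the maximum of $(w_k+\lambda_k)g_k(x)$ is positive. By the no-atom condition, it is almost surely attained at a single index. Dominated convergence shows that $\lambda\mapsto R_k(\psi_{(1,\lambda)})$ is continuous.

By Brouwer's theorem, the map
$$
\lambda\mapsto\Big([\lambda_k+R_k(\psi_{(1,\lambda)})-\alpha_k]_+\wedge\frac4s\Big)_{k\in\mathcal A}
$$
has a fixed point $\lambda'\in[0,4/s]^{\mathcal A}$. Put $\nu'=(1,\lambda')$. Then $R_k(\psi_{\nu'})\ge\alpha_k$ if $\lambda_k'>0$, and $R_k(\psi_{\nu'})\le\alpha_k$ if $\lambda_k'<4/s$. Lemma 3 with $\rho=0$ shows that every $\lambda_k'$ is less than $4/s$. Hence $r(\nu')=0$ and $r(\hat\nu)\le2\xi$.

This proves the bound on the constraints. Lemma 3 with $\rho=2\xi$ also gives $J(\hat\phi)-J(\phi^*)\le C(\xi+\epsilon_1)$. Assumption 1 has not been used so far.

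Now suppose that Assumption 1 holds and $\epsilon_q\le\kappa_0$, and let $d=d(\hat\phi)$. We have $1+a(1-1/q)=b$ and $1/a=1/\gamma+1/q$. Considering the cases $d\le\epsilon_q^a$ and $d>\epsilon_q^a$ separately gives
$$
\epsilon_qd^{1-1/q}\le\epsilon_q^b+d^{(1+\gamma)/\gamma}.
$$
By (S.7), the right side is at most $C(\xi+\epsilon_q^b)$. Thus (S.4) yields $J(\hat\phi)-J(\phi^*)\le C(\xi+\epsilon_q^b)$. Lemma 2 turns these inequalities into the stated tail bounds.

(iii) Each $\psi_\nu$ is a classifier, so $\hat s\le s+\xi$. For $u\in\mathcal U$, applying (S.3) with $\nu=(0,u)$ shows that $\hat s\ge s-\bar e-\xi$.

If $s+\delta<0$, failing to report infeasibility therefore requires $\xi\ge|s+\delta|$. If $s+\delta>0$, reporting it requires $\bar e+\xi>s+\delta$. Lemma 2 and (S.1) finish the proof. ∎

**Proof of Theorem 3.** Fix $\nu^\circ\in\mathcal N^*$ and let $D=\max_kP_k(\psi_{\nu^\circ}\ne\phi^*)$. Both $r(\nu^\circ)$ and $J(\psi_{\nu^\circ})-J(\phi^*)$ are at most $D$. Since $\ell\ge1$, we have $\omega\le1/2$, and the definition of $\hat\nu$ gives
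$$
r(\hat\nu)+\omega[J(\hat\phi)-J(\phi^*)]\le E:=\tfrac32(D+2\xi).
$$
The left side of (S.6) is nonnegative by (4), so $J(\hat\phi)-J(\phi^*)\ge-\ell r(\hat\nu)$. It follows that $r(\hat\nu)\le2E$ and $J(\hat\phi)-J(\phi^*)\le E/\omega$. By Theorem 1 and (5),
$$
Q(\hat\phi\ne\phi^*)\le K\ell D+K(4\ell E+E/\omega)\le\frac K\omega\Big(\frac D2+3E\Big)\le\frac{5K}\omega(D+2\xi).
$$
Take the infimum over $\nu^\circ$, and apply (5) and Lemma 2. ∎

**Proof of Theorem 4.** It suffices to obtain each term of each lower bound separately.

Let $\mathcal X$ consist of six disjoint unit intervals $S_1,S_2,S_3,T,T',B$, with $X$ uniform on each. Let $\eta^0$ be the $k$-th unit vector on $S_k$, and
$$
\eta^0=(\tfrac14,\tfrac34,0)\text{ on }T,\qquad \eta^0=(\tfrac12,\tfrac12,0)\text{ on }T',\qquad \eta^0=(0,\tfrac12,\tfrac12)\text{ on }B.
$$
The pilot is $\hat\eta=(1-\epsilon/2)\eta^0+(\epsilon/2)\operatorname{softmax}(x,2x,3x)$. It is positive and uniformly within $\epsilon/2$ of $\eta^0$. Its ratios are analytic and nonconstant on each interval, so they have no atoms.

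Throughout, $0<h\le1/100$ and $v=h^\gamma/6$. The masses of the $S_k$ are chosen to produce the stated priors, and are always at least $1/20$. In each construction, the rule $\arg\max_kc_k^*f_k$ has $R_1=1/8$ for the stated $\lambda_1^*$, so it solves (1) and $\lambda_1^*$ gives a multiplier. Direct calculation gives $m\le3$, $\Gamma\ge1/3$ almost surely outside $B$, and $\Gamma\ge3h$ almost surely on $B$. Since $P(B)\le v$, all the distributions belong to $\mathcal P_\gamma$.

We use the usual two-point argument. Suppose two sample laws are within total variation $1/2$, and every classifier has loss at least $\Delta$ under one of them. Then any procedure has loss at least $\Delta$ with probability at least $1/4$ under one of them.

In Steps 1 and 2, the two distributions share $\eta=\eta^0$. Their interval masses differ by $O(h)$, and only on intervals of mass at least $1/20$. Their $\chi^2$ divergence is thus $O(h^2)$, so the argument applies with $h=\kappa n^{-1/2}$.

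*Step 1: the term $n^{-1/2}$.* Take uniform priors, $P(B)=0$ and $P(T')=h$.

- Under distribution 0, $P(T)=1/6$ and $\lambda_1^*=1$. The solution labels $T$ as 2 and $T'$ as 1.
- Under distribution 1, $P(T)=1/6-2h$ and $\lambda_1^*=1/4$. The solution labels both as 2, and $J(\phi^*)=0$.

If $\phi$ assigns label 1 to fractions $y$ of $T$ and $y'$ of $T'$, then
$$
R_1^{(0)}(\phi)-\frac18\ge\frac{3h}2-\frac y8-\frac{3hy'}2,\qquad 2J^{(1)}(\phi)\ge R_2^{(1)}(\phi)\ge\frac y8+\frac{3hy'}2 .
$$
Adding these shows that the loss in (ii) is at least $h/2$ under one of the distributions. The loss in (i) is never smaller than the loss in (ii).

In Steps 2 and 3, take $P(T)=1/6$, $P(T')=0$, $P(B)=v$, $\pi_1=1/3$ and $\lambda_1^*=1$.

*Step 2: the term $n^{-\gamma/2}$.* Let $(\pi_2,\pi_3)=(\frac13\pm h,\frac13\mp h)$. The solution labels $B$ as 3 under the sign $+$, and as 2 under the sign $-$. Hence $R_3^+(\phi^*)=0$ and $R_3^-(\phi^*)\ge v$.

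Since $dP_3^-/dP_3^+\le2$, every $\phi$ satisfies $R_3^+(\phi)\ge v/4$ or $R_3^-(\phi)\le v/2$. The loss in (i) is therefore at least $v/4\asymp n^{-\gamma/2}$ under one of the signs.

*Step 3: the terms $\epsilon^a$ and $\epsilon^b$.* Take uniform priors and $h=\epsilon^{a/\gamma}/100$. Divide $B$ into $4n^2$ equal blocks, and each block into thirds. In each block, independently choose one third uniformly at random. Set $\sigma=2$ on the chosen thirds and $\sigma=-1$ on the rest of $B$. Let $\eta=\eta^0$ outside $B$, and
$$
\eta=(0,\tfrac12\mp h\sigma,\tfrac12\pm h\sigma)\quad\text{on }B .
$$
The priors are unchanged because $\sigma$ integrates to zero. Moreover, $\epsilon_q\le\epsilon/2+2hv^{1/q}\le\epsilon$.

Each sign defines a mixture over $\sigma$, and the law of $X$ is the same throughout. Since $\mathbb E\sigma(x)=0$, the two mixture laws of the sample coincide on the event that no block contains two observations. Their total variation distance is therefore at most $1/4$.

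Under the sign $+$ we have $R_3(\phi^*)=v(1-2h)$, and under the sign $-$ we have $R_3(\phi^*)=v(\frac12-2h)$. For every $\phi$, the value of $R_3(\phi)$ is within $6hv$ of its value under $\eta^0$. Each $\phi$ thus has
$$
|R_3(\phi)-R_3(\phi^*)|\ge v/4-6hv\ge v/6\asymp\epsilon^a
$$
under all distributions of one sign. The two-point argument applied to the mixtures completes (i).

For (ii), use the mixture with sign $+$, and let $Z=P(B\cap\{\hat\phi\ne\phi^*\})/v\in[0,1]$. At least three quarters of the blocks contain no observation. Given the data, the chosen third in such a block is still uniform. Any label at a point of that block therefore disagrees with $\phi^*$ with probability at least $1/3$. Thus $\mathbb EZ\ge1/4$, which implies $\mathbb P(Z\ge1/8)\ge1/7$.

The same probability bound holds for some fixed $\sigma$. By (2),
$$
[R_1(\hat\phi)-\alpha_1]+[J(\hat\phi)-J(\phi^*)]=\int(m-c_{\hat\phi}^*f_{\hat\phi})\,dP\ge3hvZ .
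$$
Since $hv\asymp\epsilon^b$, this completes (ii).

*Step 4: adding strict concavity.* When $\gamma\le1$, Steps 2 and 3 suffice for (i). In those steps, change $T$ so that $P(T)=1/3$ and $\eta^0(x)=(x,1-x,0)$ on $T=[0,1]$. The cost-sensitive rule now labels $x\in T$ as 1 if and only if $x\ge(1+6\pi_2\lambda)^{-1}$. Hence
$$
G'(\lambda)=\tfrac12(1+6\pi_2\lambda)^{-2}-\tfrac18 .
$$
So (SD) and (SC) hold, with $\lambda_1^*=1/(6\pi_2)\in[1/4,1]$. On $T$ we have $\Gamma(x)=|2x-1|/(2\pi_2)$. It follows that $P(\Gamma\le t)\le Ct^\gamma$, which gives Assumption 1, and also (MA) because $|\varphi_k|\ge\Gamma$. The arguments for (i) involve only $R_3$ and are unaffected. ∎

**Proof of Theorem 5.** Let $\tilde R_k(\phi)=1-n^{-1}\sum_ig_k(X_i)\mathbb 1(\phi(X_i)=k)$, extended linearly to randomized $\phi$. By the proof of Lemma 1, some fixed $\phi_s$ has $R_k(\phi_s)\le\alpha_k-s$ for all $k\in\mathcal A$. By (S.1) and the law of large numbers, $\tilde R_k(\phi_s)\to R_k(\phi_s)$ in probability. With probability tending to one, we thus have, for all $\lambda$,
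$$
\hat G^{\rm CX}(\lambda)\le1+\sum_{k\in\mathcal A}\lambda_k[\tilde R_k(\phi_s)-\alpha_k]\le1-\frac s2\|\lambda\|_1 .
$$
On this event a maximizer exists and feasibility is reported.

At $\hat\lambda$, the right derivative of $\hat G^{\rm CX}$ in $\lambda_k$ is nonpositive. The left derivative is nonnegative if $\hat\lambda_k>0$. Each of them differs from $\tilde R_k(\hat\phi)-\alpha_k$ by at most $N_{\rm tie}/(n\hat\pi_k)$.

The set $\{\hat\phi=k\}$ lies in a fixed VC class $\mathcal C$, because it is an intersection of boundedly many VC sets and their complements. As $f_k$ is bounded,
$$
|\tilde R_k(\hat\phi)-R_k(\hat\phi)|\le\frac1n\sum_ie(X_i)+\sup_{A\in\mathcal C}\Big|\frac1n\sum_if_k(X_i)\mathbb 1_A(X_i)-P_k(A)\Big|=O_{\mathbb P}(\tilde\epsilon+n^{-1/2}).
$$
Therefore $r((1,\hat\lambda))=O_{\mathbb P}(\tilde\epsilon+n^{-1/2}+N_{\rm tie}/n)$, and Lemma 4 gives the result. ∎

### S.2.3 Proofs of propositions

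**Proof of Proposition 1.** By (2), randomization does not change $G$. If (SD) holds and no deterministic classifier is feasible, then $\sup G=\infty$. Weak duality then rules out feasible randomized classifiers, so $s<0$.

Now let (1) be feasible. If $s=0$, the vector $u$ in the proof of Lemma 1 satisfies $G(\lambda^*+u)\ge G(\lambda^*)$, which contradicts uniqueness in (SC). Hence $s>0$, and $(1,\lambda^*)$ is the multiplier of Lemma 1.

On the set where $k=\arg\max_jc_j^*f_j$, we have $\Gamma=\varphi_k$ and $Q=c_k^*P_k$. Thus
$$
Q(\Gamma\le t)\le\sum_kc_k^*P_k(|\varphi_k|\le t)\le Ct^\gamma
$$
for small $t$, and hence for all $t$ after enlarging $C$. On $\{m=0\}$ every $\varphi_k$ vanishes, so (MA) also gives $P(m=0)=0$. Assumption 1 follows.

Finally, let $\lambda^t$ be obtained by adding $t>0$ to one coordinate $\lambda_k^*$, $k\in\mathcal A$, and put $c=w+\lambda^t$. By (2),
$$
0\le G(\lambda^*)+t[R_k(\phi^*)-\alpha_k]-G(\lambda^t)=\int\big(\max_jc_jf_j-c_{\phi^*}f_{\phi^*}\big)\,dP .
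$$
The integrand is at most $t/\pi_k$, and it vanishes unless $\Gamma\le t/\pi_k$. Since $\mathcal K=[K]$, (5) gives $P\le CQ$, so the integral is $O(t^{1+\gamma})$. If $\gamma>1$, the $k$-th diagonal entry of $\nabla^2G(\lambda^*)$ vanishes, contradicting (SC). ∎

**Proof of Proposition 2.** Use the intervals and notation from the proof of Theorem 4, with uniform priors, $P(T')=0$ and $P(B)=v$. Let $\eta=(h,\frac12,\frac12-h)$ on $B$, and $\eta=\eta^0$ elsewhere.

- Under the first distribution, $P(T)=1/6$ and $\lambda=3/2$. The Lagrangian rule labels $T$ as 2 and $B$ as 3.
- Under the second, $P(T)=1/6-4hv$ and $\lambda=1/2$. The rule labels both as 2.

In both cases $P_1(\phi=2)=1/8$, so the rule is optimal. The gap is $3h/2$ on $B$ and at least $3/8$ elsewhere, which proves (i).

The law $P_3$ is the same under both distributions, while $R_3(\phi^*)$ equals $0$ under the first and $3v(\frac12-h)\ge v$ under the second. Their $\chi^2$ divergence is $O(h^2v^2)$. Take $h=\kappa n^{-1/(2+2\gamma)}$ and apply the two-point argument with $\Delta=v/2$. ∎

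**Proof of Proposition 3.** Direct calculation gives $G(\lambda)=\lambda/(1+\lambda)-\lambda/4$ and $|\varphi_k(x)|=|4x-2|$. The solution predicts class 1 when $x\ge1/2$. This verifies (SD), (SC) and (MA).

Let $\rho=\hat\pi_1/\hat\pi_2=1+O_{\mathbb P}(n^{-1/2})$. For $\lambda=\rho(1-t)/t$, the rule $\psi_{(1,\lambda)}$ predicts class 1 when $x\ge t$, and has $R_1=t^2$. Let $V_k(t)$ be the empirical minus the true class-$k$ probability of $(0,t)$. As a function of $t$, the criterion $\hat G^{\rm ER}$ equals
$$
H(t)=(1-t)^2-V_2(t)+\rho\,\frac{1-t}{t}\Big[t^2+V_1(t)-\frac14\Big].
$$
Since $\|V_k\|_\infty=O_{\mathbb P}(n^{-1/2})$, we have, uniformly over $|t-\frac12|\le n^{-1/3}$,
$$
H(t)=\tfrac14-2(t-\tfrac12)^2+V_1(t)-V_2(t)+O_{\mathbb P}(n^{-5/6}).
$$
Set $Z_n(u)=n^{2/3}[H(\frac12+un^{-1/3})-H(\frac12)]$ for $|u|\le1$. Both class densities equal one at $1/2$, and both class sizes are $(1+o_{\mathbb P}(1))n/2$. By the functional central limit theorem for local empirical processes (Kim and Pollard, 1990), the rescaled increments of $V_1$ and $V_2$ converge to independent Brownian motions of variance $2|u|$. Hence $Z_n$ converges weakly in $\ell^\infty[-1,1]$ to $Z(u)=2W(u)-2u^2$, where $W$ is a two-sided standard Brownian motion.

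With probability tending to one, the whole window lies in the search range. Let $\hat t$ be the selected threshold. For $z\in(0,1)$, the portmanteau theorem gives
$$
\limsup_n\mathbb P\big(|\hat t-\tfrac12|\le zn^{-1/3}\big)\le\mathbb P\Big(\sup_{|u|\le z}Z(u)\ge\sup_{|u|\le1}Z(u)\Big).
$$
As $z\downarrow0$, the right side tends to $\mathbb P(\sup_{|u|\le1}Z(u)\le0)=0$. The claim follows because $|R_1(\hat\phi)-R_1(\phi^*)|=|\hat t^2-\frac14|\ge\frac12|\hat t-\frac12|$. ∎
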